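# The Finite-Time Price of Randomized Collaborations in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that consult one random neighbor per round are known to learn at the same asymptotic rate as agents that consult all neighbors. We determine what they lose at finite times. On every doubly stochastic network and at every time, randomization multiplies the largest data-induced variance of the shared log-belief ratios by at most $1/(\alpha(1-\alpha))$, where $\alpha$ is the confidence weight. This constant is exact, and it equals 4 at $\alpha=1/2$. On an arbitrary strongly connected network, a factor of 2 is achieved when each agent polls a number of neighbors proportional to its centrality. We deduce that the learning time grows only by a constant factor, and we obtain exponential error bounds valid at all times. The proofs use a maximum principle and need neither symmetry nor a mixing estimate.

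## I. Introduction

In non-Bayesian social learning, networked agents alternate between a Bayesian update on private data and a pooling of their neighbors' beliefs [2]–[4]. İnan, Kayaalp, Telatar and Sayed [1] studied a much cheaper scheme. Each agent keeps a weight $\alpha$ on its own belief and gives the remaining weight to one randomly chosen neighbor. They showed that the log-belief ratios grow at the same asymptotic rate as under the standard algorithm, which uses all neighbors. They also derived large deviation estimates for replacement ($\alpha=0$, see also [5]) and left the finite-time behavior for $\alpha>0$ open.

The asymptotic rate cannot tell whether the benefit of cooperation survives. For $K$ identical agents with a small divergence $d_0$, the rate is $d_0$ even if they never communicate. Yet an isolated agent needs about $1/d_0$ rounds to decide reliably, and cooperating agents may need only about $1/(Kd_0)$. The gain comes from the averaging of noise. We therefore ask how much averaging is lost, on a given network and at a given time, when each agent hears only one neighbor.

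The closest earlier result is due to Frasca and Hendrickx [6], who improved on [7]. For the same random matrices, with a doubly stochastic mean, they bounded the mean-square deviation of the *network average* from its initial value. In our setting this controls the slope of the variance as time tends to infinity. It does not describe an individual agent before the network has mixed, and decisions may be due long before then. We borrow their idea of charging sampling noise to the decrease of disagreement, and apply it agent by agent.

Transient second moments of random averaging have been studied on translation-invariant lattices [8] and for asynchronous DeGroot updates [9]. The latter work assumes square-root decay of the transition probabilities and obtains the optimal power of time for reversible networks. Other works give asymptotic contraction rates [10], finite-time bounds through the spectral gap [4], [11], and large deviations for symmetric random matrices [12]. We know of no earlier comparison with the standard algorithm that is uniform over networks and times. Our results are as follows.

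- (i) On every doubly stochastic network, directed or not, one random neighbor costs at most a factor $1/(\alpha(1-\alpha))$ in the worst agent's data-induced variance, at every time. No smaller constant is possible. Thus $\alpha=1/2$ is the minimax weight, whereas replacement can cost a factor $K$.
- (ii) On any strongly connected network with Perron vector $\pi$, the factor is at most $1+\epsilon$ if agent $k$ polls $1+\lceil\pi_k/(\epsilon\pi_{\min})\rceil$ random neighbors. The linear dependence on centrality is necessary in general.
- (iii) The learning time, defined through the signal-to-noise ratio, grows only by a constant factor. For equally informative Gaussian agents on a doubly stochastic network, suppose the standard algorithm reaches error probability $0.15$ at time $T$. Then one random neighbor with $\alpha=1/2$ gives error probability at most $2e^{-i/(36T)}$ at every time $i$.

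## II. Notation

The vector $e_k$ is the $k$th unit vector and $\mathbf 1$ is the all-one vector. We write $\langle u,v\rangle$ for the inner product and $\|u\|_1$, $\|u\|$ for the $\ell_1$ and $\ell_2$ norms. Products, quotients, squares and inequalities of vectors are entrywise, and $u^*\triangleq\max_k u(k)$. Sums over $n<i$ start at $n=0$. We put $\bar\alpha\triangleq1-\alpha$. The standard Gaussian tail function is $Q$, and logarithms are natural.

## III. Problem Formulation

There are $K$ agents and a finite set of hypotheses, of which $\theta^\circ$ is true. At time $i$, agent $k$ observes $\xi_{k,i}$ with likelihood $L_k(\cdot|\theta^\circ)$. We fix one alternative $\theta$, since a union bound handles several, and set

$$x_{k,i}\triangleq\log\frac{L_k(\xi_{k,i}|\theta^\circ)}{L_k(\xi_{k,i}|\theta)}.$$

The vectors $x_i$ are i.i.d. over time. Their mean $d\ge0$ is the vector of KL divergences, and we assume $d\neq0$.

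**Assumption 1.** The covariance matrix $\Gamma$ of $x_i$ is finite and has nonnegative entries.

This includes independent agents with arbitrary, unequal variances. Let $\sigma^2$ be the diagonal of $\Gamma$, and let $\phi(u)\triangleq\langle u,\Gamma u\rangle$, a nonnegative convex function. The network is described by a primitive matrix $A=[a_{\ell k}]$ that is left-stochastic, meaning that its columns are probability vectors.

### A. The Algorithms

Starting from uniform beliefs, the agents compute

$$\psi_{k,i}(\cdot)\propto L_k(\xi_{k,i}|\cdot)\,\mu_{k,i-1}(\cdot),\qquad \mu_{k,i}(\cdot)\propto\prod_\ell\psi_{\ell,i}(\cdot)^{M_i(\ell,k)}.$$

Each $M_i$ is left-stochastic, and we call these matrices the *contacts*. Let $y_{k,i}$ and $\lambda_{k,i}$ be the log-ratios of $\theta^\circ$ to $\theta$ under the shared belief $\psi_{k,i}$ and the pooled belief $\mu_{k,i}$. Then

$$y_i=\lambda_{i-1}+x_i,\qquad \lambda_i=M_i^Ty_i,\qquad\lambda_0=0.\tag{1}$$

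We consider three choices of contacts.

- The *standard algorithm* with matrix $B$ uses $M_i=B$.
- Under *randomized collaborations* [1], column $k$ equals $\alpha e_k+\bar\alpha e_\ell$ with probability $a_{\ell k}$. Unless stated otherwise, $0<\alpha<1$.
- Under *polling*, column $k$ is the average of $r_k\ge2$ independent unit vectors, each equal to $e_\ell$ with probability $a_{\ell k}$.

All draws are independent. The analysis uses only the following properties.

**Assumption 2.** The $M_i$ are i.i.d. copies of a matrix $M$ with independent columns, and they are independent of the data. The mean $P\triangleq\mathbb E M$ is primitive, with Perron vector $\pi$. There are constants $\gamma_k\ge0$ such that for all $z\in\mathbb R^K$,

$$\operatorname{Var}\langle Me_k,z\rangle\le\gamma_k\,\mathbb E\big[\langle Me_k,z^2\rangle-\langle Me_k,z\rangle^2\big].\tag{2}$$

The left side of (2) is the noise that agent $k$ creates by sampling. The bracket is the dispersion that it removes by averaging.

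**Lemma 1.** *Randomized collaborations satisfy Assumption 2 with $P=\alpha I+\bar\alpha A$ and $\gamma_k=\bar\alpha/\alpha$. Polling satisfies it with $P=A$ and $\gamma_k=1/(r_k-1)$. In both cases $\pi$ is the Perron vector of $A$.*

*Proof.* Only (2) needs checking. Let $\ell$ have distribution $Ae_k$. For the first rule, the variance is $\bar\alpha^2\operatorname{Var}z(\ell)\le\bar\alpha^2\,\mathbb E(z(\ell)-z(k))^2$, and the bracket equals $\alpha\bar\alpha(z(\ell)-z(k))^2$. For the second, the variance is $\operatorname{Var}z(\ell)/r_k$, and the bracket has mean $(1-1/r_k)\operatorname{Var}z(\ell)$. ∎

## IV. Analysis of the Algorithm

Fix $i$ and a probability vector $w_0$, and let $w_n\triangleq M_{i-n}w_{n-1}$. This is a Markov chain on the simplex whose transition law does not depend on $i$. Iterating (1) as in [1] gives

$$\langle w_0,y_i\rangle=\sum_{n<i}\langle w_n,x_{i-n}\rangle.$$

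Given the contacts, this sum has mean and variance

$$U_i\triangleq\sum_{n<i}\langle w_n,d\rangle,\qquad W_i\triangleq\sum_{n<i}\phi(w_n).\tag{3}$$

With $w_0=e_k$, we define the *data-induced variance* $V_i(k)\triangleq\mathbb EW_i$. It is nondecreasing in $i$, and $V_0=0$. It is the entire variance of $y_{k,i}$ when the entries of $d$ are equal. Otherwise $U_i$ also fluctuates, and Theorem 2 will account for this.

The variance under the standard algorithm with matrix $B$ is

$$G_i^B(k)\triangleq\sum_{n<i}\phi(B^ne_k).$$

Since $\mathbb Ew_n=P^ne_k$, Jensen's inequality gives $G_i^P\le V_i$. Our first aim is a reverse inequality. For a given agent $k$, write $p_n\triangleq P^ne_k$.

**Lemma 2.** *The vectors $D_s\triangleq P^TV_{s-1}-V_s+\sigma^2$, $s\ge1$, are nonnegative, and*

$$V_i(k)\le G_i^P(k)+\sum_{n<i}\langle\gamma p_n^2,D_{i-n}\rangle.\tag{4}$$

*Proof.* Let $\eta_s=x_s-d$, and run the recursion on these centered data:

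$$z_0=0,\qquad z_s=M_{s-1}^Tz_{s-1}+\eta_s,$$

where $M_0$ is an extra independent copy of $M$. Then $V_s=\mathbb Ez_s^2$. With $\zeta_s\triangleq(M_{s-1}-P)^Tz_{s-1}$ we have $z_s=P^Tz_{s-1}+\eta_s+\zeta_s$, so

$$z_i(k)=\sum_{n<i}\langle p_n,\eta_{i-n}+\zeta_{i-n}\rangle.$$

Condition on $\eta_1,\dots,\eta_{s-1}$ and $M_0,\dots,M_{s-2}$. The vectors $\eta_s$ and $\zeta_s$ are then centered and independent. The entries of $\zeta_s$ are also independent, because the columns of $M_{s-1}$ are. Therefore

$$V_i(k)=G_i^P(k)+\sum_{n<i}\langle p_n^2,\mathbb E\zeta_{i-n}^2\rangle.\tag{5}$$

Next, $\mathbb E(M_{s-1}^Tz_{s-1})^2=V_s-\sigma^2$, which gives

$$D_s=\mathbb E\big[M_{s-1}^Tz_{s-1}^2-(M_{s-1}^Tz_{s-1})^2\big].$$

This is nonnegative by Jensen's inequality. Applying (2) conditionally on $z_{s-1}$ yields $\mathbb E\zeta_s^2\le\gamma D_s$. Substitution in (5) proves (4). ∎

The right side of (4) involves the unknown variances at all agents and all earlier times. The next lemma shows that, after a change of weights, their total contribution is nonpositive at the place where the variance is largest.

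**Lemma 3 (Maximum Principle).** *Let $h_n\triangleq p_n^2/\pi$. Let $F_0=0,F_1,\dots,F_i$ be vectors, and suppose that $F_i(k)$ is the largest of all their entries. Then*

$$\sum_{n<i}\langle h_n,P^TF_{i-n-1}-F_{i-n}\rangle\le-F_i(k).\tag{6}$$

*Proof.* By the Cauchy–Schwarz inequality and $P\pi=\pi$,

$$p_n(\ell)^2=\Big(\sum_jP_{\ell j}\,p_{n-1}(j)\Big)^2\le\pi_\ell\sum_jP_{\ell j}\frac{p_{n-1}(j)^2}{\pi_j}.$$

Hence $q_n\triangleq Ph_{n-1}-h_n\ge0$. Since $P$ is left-stochastic, $\|q_n\|_1=\|h_{n-1}\|_1-\|h_n\|_1$.

Sum by parts, using $F_0=0$ and the fact that $h_0$ is supported on $k$. The left side of (6) becomes

$$\sum_{n=1}^{i-1}\langle q_n,F_{i-n}\rangle-\|h_0\|_1F_i(k).$$

By the maximality of $F_i(k)$, this is at most

$$\Big(\sum_{n=1}^{i-1}\|q_n\|_1-\|h_0\|_1\Big)F_i(k)=-\|h_{i-1}\|_1F_i(k).$$

Finally, $F_i(k)\ge0$ because $F_0=0$, and $\|h_{i-1}\|_1\ge1$ by Cauchy–Schwarz. ∎

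Now define

$$c\triangleq\max_k\gamma_k\pi_k,\qquad R\triangleq\frac{1+c/\pi_{\min}}{1+c}.$$

**Theorem 1 (Variance Comparison).** *Let Assumptions 1 and 2 hold.*

*(a) For every $i$,*

$$(G_i^P)^*\le V_i^*\le R\,(G_i^P)^*.$$

*(b) Define $f_0=0$ and $f_i=\max\{(1+c/\pi_{\min})G_i^P,\ P^Tf_{i-1}\}$ entrywise. Then $V_i\le f_i$ for every $i$.*

Part (b) is a local version of (a). The quantity $f_i(k)$ is an optimal stopping value for the random walk from $k$. A noisy agent therefore affects the bound for $k$ only through the probability that the walk reaches it in time.

*Proof.* We have $\gamma p_n^2\le ch_n$ and $D_s\ge0$. Since $\Gamma$ has nonnegative entries, we also have $\langle h_n,\sigma^2\rangle\le\phi(p_n)/\pi_{\min}$. Thus (4) gives

$$V_i(k)\le\Big(1+\frac c{\pi_{\min}}\Big)G_i^P(k)+c\sum_{n<i}\langle h_n,P^TV_{i-n-1}-V_{i-n}\rangle.\tag{7}$$

For (a), choose $k$ with $V_i(k)=V_i^*$. As $V_s$ is nondecreasing in $s$, Lemma 3 applies with $F=V$. It yields $(1+c)V_i^*\le(1+c/\pi_{\min})G_i^P(k)$. The lower bound was noted above.

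For (b), let $F=V-f$. Suppose that $i$ is the first time at which $F_i$ has a positive entry, and let $k$ maximize $F_i$. Since $f_s\ge P^Tf_{s-1}$, the sum in (7) is at most the same sum with $F$ in place of $V$. That sum is negative by Lemma 3. Hence $V_i(k)\le f_i(k)$, a contradiction. ∎

For randomized collaborations, the natural benchmark uses $A$ rather than the slower matrix $P$. The following lemma passes from one to the other.

**Lemma 4.** *Let $P=\alpha I+\bar\alpha A$, let $N$ be binomial with parameters $(i,\bar\alpha)$, and let $g$ be convex. Then*

$$\sum_{n<i}g(P^ne_k)\le\frac1{\bar\alpha}\,\mathbb E\sum_{s<N}g(A^se_k),$$

*with equality for linear $g$. In particular, $G_i^P\le G_i^A/\bar\alpha$.*

*Proof.* Let $N_n$ count the successes in the first $n$ of the $i$ trials, so that $P^n=\mathbb EA^{N_n}$. By Jensen's inequality, the left side is at most

$$\sum_sg(A^se_k)\sum_{n<i}\mathbb P(N_n=s).$$

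Splitting according to the time of success number $s+1$ gives $\bar\alpha\sum_{n<i}\mathbb P(N_n=s)=\mathbb P(N>s)$. The last claim follows from $\phi\ge0$ and $N\le i$. ∎

Lemmas 1 and 4, Theorem 1 and the bound $R\le1+c/\pi_{\min}$ give two corollaries.

**Corollary 1 (One Neighbor).** *Under randomized collaborations, for every $i$,*

$$V_i^*\le\Big(\frac1{\bar\alpha}+\frac{\pi_{\max}}{\alpha\,\pi_{\min}}\Big)(G_i^A)^*.$$

*If $A$ is doubly stochastic, then $R=(\alpha+\bar\alpha/K)^{-1}$ and*

$$V_i^*\le\frac{(G_i^A)^*}{\alpha(1-\alpha)}.\tag{8}$$

**Corollary 2 (Polling).** *On any network, polling with $r_k=1+\lceil\pi_k/(\epsilon\pi_{\min})\rceil$ gives $V_i^*\le(1+\epsilon)(G_i^A)^*$ for every $i$. If $A$ is doubly stochastic, $r$ polls per agent cost at most a factor $r/(r-1)$.*

These statements concern the shared beliefs. The data-induced variance of $\lambda_{k,i}$ is $V_{i+1}(k)-\sigma_k^2$, so they hold for the pooled beliefs once $\max_k\sigma_k^2$ is added to the benchmark. Such a term is needed, because an agent with one neighbor averages at most two fresh observations. If all $a_{kk}\ge a>0$, it can be absorbed into the constant, since $\phi(Ae_k)\ge a^2\sigma_k^2$.

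We now turn from variances to decisions. Define the *learning time* of an algorithm as

$$\tau\triangleq\min_T\ T\,\frac{\max_k\mathbb Ey_{k,T}^2}{(\min_k\mathbb Ey_{k,T})^2},\tag{9}$$

where $T$ ranges over the times with a positive denominator. The minimum exists, since such times exist and the expression is at least $T$. We write $\tau(B)$ for the learning time of the standard algorithm with matrix $B$.

This quantity is no larger than a constant times the time at which the limit law of [1] takes effect. Indeed, if every $y_{k,T}/T$ is within $\langle\pi,d\rangle/2$ of $\langle\pi,d\rangle$ in root mean square, then $\tau\le9T$. We use the classical moment bound of Kac and Khas'minskii (see [13]) in the following form.

**Lemma 5.** *Let $g\ge0$ be convex and $Z=\sum_{n<T}g(w_n)$. Suppose that $\mathbb EZ\le H$ whenever $w_0$ is one of $e_1,\dots,e_K$. Then for every probability vector $w_0$ and every integer $j\ge1$,*

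$$\mathbb EZ^j\le j!\,H^j.$$

*Consequently, $\mathbb Ee^{tZ}\le(1-tH)^{-1}$ for $t\ge0$ with $tH<1$.*

*Proof.* Since $w_n$ is linear in $w_0$, the mean $\mathbb EZ$ is convex in $w_0$. It is therefore at most $H$ on the whole simplex. Also,

$$Z^j\le j!\sum_{n_1\le\dots\le n_j<T}g(w_{n_1})\cdots g(w_{n_j}).$$

Given the chain up to time $n_{j-1}$, the sum of $g(w_{n_j})$ over $n_j$ has mean at most $H$. Induction on $j$ proves the moment bound, and summing the exponential series proves the last claim. ∎

**Theorem 2 (Learning Time and Error Probability).** *Under Assumptions 1 and 2,*

$$\tau(P)\le\tau\le(R+2)\,\tau(P).$$

*Suppose also that for some $\beta\ge1$ and all $u\in\mathbb R^K$,*

$$\mathbb Ee^{\langle u,x_i-d\rangle}\le e^{\beta\phi(u)/2}.\tag{10}$$

*Then for all $k$ and $i$, both $\mathbb P(y_{k,i}\le0)$ and $\mathbb P(\lambda_{k,i}\le0)$ are at most*

$$2\exp\Big(-\frac i{4(1+\beta R)\,\tau(P)}\Big).$$

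Condition (10) holds with $\beta=1$ for jointly Gaussian log-likelihood ratios. By Hoeffding's lemma, it holds with a finite $\beta$ for independent bounded ones.

*Proof.* Fix $T$. Let $m$ be the smallest mean and $S^2$ the largest second moment at time $T$ under the standard algorithm with matrix $P$. By linearity, Theorem 1 and Lemma 5, every starting point $w_0$ satisfies

$$m\le\mathbb EU_T\le S,\qquad\mathbb EU_T^2\le2S^2,\qquad\mathbb EW_T\le RS^2.\tag{11}$$

The two algorithms have the same means. The second moment $\mathbb Ey_{k,T}^2=\mathbb EU_T^2+V_T(k)$ is at least its standard counterpart and at most $(R+2)S^2$. This proves the first claim.

Now let $T$ attain $\tau(P)$, and put $b=1+\beta R$ and $t=m/(2bS^2)$. Conditioning on the contacts and using (10),

$$\mathbb Ee^{-t\langle w_0,y_i\rangle}\le\mathbb E\prod_{n<i}\exp\Big(-t\langle w_n,d\rangle+\frac{\beta t^2}2\phi(w_n)\Big).\tag{12}$$

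Split the product into blocks of $T$ factors. A block has the form $XY$, with $X=e^{-tU_T}\le1$ and $Y=e^{\beta t^2W_T/2}\ge1$. Hence $XY\le X+Y-1$.

From (11) and $e^{-v}\le1-v+v^2/2$ for $v\ge0$, we get $\mathbb EX\le1-tm+t^2S^2$. Let $\rho=\beta t^2RS^2/2$, which is at most $1/8$ because $m\le S$. Lemma 5 gives $\mathbb EY\le(1-\rho)^{-1}\le1+2\rho$. Thus, from every starting point,

$$\mathbb E[XY]\le1-tm+bt^2S^2=1-\frac{T}{4b\,\tau(P)}.$$

An incomplete last block has mean at most $(1-\rho)^{-1}\le8/7$. Apply the Markov property at the start of each block. Using $\lfloor i/T\rfloor T\ge i-T$ and $T\le\tau(P)$, we bound (12) by

$$\tfrac87e^{1/4}e^{-i/(4b\tau(P))}\le2e^{-i/(4b\tau(P))}.$$

Markov's inequality completes the proof. For $y_{k,i}$ take $w_0=e_k$. For $\lambda_{k,i}$ take $w_0=M_ie_k$, which is independent of $y_i$. ∎

**Corollary 3.** *For randomized collaborations on a doubly stochastic network,*

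$$\tau\le\frac{180\,\tau(A)}{\alpha\bar\alpha}.$$

*Under (10), every agent errs at time $i$ with probability at most $2\exp\big(-\alpha\bar\alpha\,i/(480\beta\,\tau(A))\big)$.*

*Proof.* Since $R\le1/\alpha$, it suffices to show that $\tau(P)\le60\,\tau(A)/\bar\alpha$. Let $T$ attain $\tau(A)$, with smallest mean $m$ and largest second moment $S^2$. Over any $T$ consecutive values of $s$, the sum of $\langle A^se_k,d\rangle$ lies in $[m,S]$ by linearity. The sum of $\phi(A^se_k)$ is at most $S^2$ by convexity.

Apply Lemma 4 with $i=\lceil2T/\bar\alpha\rceil\le3T/\bar\alpha$, so that $2\le\mathbb EN/T\le3$. The range $s<N$ contains at least $N/T-1$ complete blocks and meets at most $N/T+1$ blocks. Hence, under $P$, the means at time $i$ lie in $[m/\bar\alpha,4S/\bar\alpha]$ and the variances are at most $4S^2/\bar\alpha$. This gives $\tau(P)\le(3T/\bar\alpha)\cdot20S^2/m^2$, as required. ∎

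Agent-dependent confidence weights $\alpha_k$ are also covered by Theorems 1 and 2. In that case $\gamma_k=(1-\alpha_k)/\alpha_k$, and $\pi$ is the Perron vector of the resulting mean matrix.

## V. A Special Case: Equally Informative Gaussian Agents

Let the agents observe independent unit-variance Gaussians, with mean $0$ under $\theta^\circ$ and mean $\nu$ under $\theta$. Then $x_{k,i}$ has mean $d_0=\nu^2/2$ and variance $2d_0$. Here error probabilities can be compared directly.

Under the standard algorithm, the largest value of $\mathbb P(y_{k,i}\le0)$ is

$$\varepsilon_i=Q\Big(id_0\big/\sqrt{(G_i^A)^*}\Big).$$

Let $T_0$ be the first time at which $\varepsilon_i\le Q(1)\approx0.159$.

**Theorem 3.** *Let $A$ be doubly stochastic, and use randomized collaborations with $\alpha=1/2$. For all $k$ and $i$,*

$$\mathbb P(y_{k,i}\le0)\le2e^{-i/(36T_0)}.\tag{13}$$

*Moreover, for each $k$, $i$ and $\delta\in(0,1)$, the contacts satisfy*

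$$\mathbb P(y_{k,i}\le0\mid\text{contacts})\le Q\bigg(\frac{Q^{-1}(\varepsilon_i)}{\sqrt{8\log(2/\delta)}}\bigg)\tag{14}$$

*with probability at least $1-\delta$.*

*Proof.* At time $T_0$ we have $(G^A_{T_0})^*\le T_0^2d_0^2$. Lemma 4 then gives $\tau(P)\le3T_0$. Theorem 2 with $\beta=1$ and $R\le2$ proves (13).

By (8) and Lemma 5, $\mathbb E\exp\big(W_i/(8(G_i^A)^*)\big)\le2$. Hence $W_i\le8(G_i^A)^*\log(2/\delta)$ with probability at least $1-\delta$. The conditional error probability equals $Q(id_0/\sqrt{W_i})$, which proves (14). ∎

As an application, take a strongly connected digraph in which all in-degrees and out-degrees are equal. Let $A$ be its lazy simple random walk, and let $d_0\le1$. By [14, Lemma 2.4], every entry of $A^n$, $n\ge1$, is at most $C(n^{-1/2}+1/K)$ for a universal constant $C$. Thus $(G_i^A)^*=O\big(d_0(\sqrt i+i/K)\big)$. By (13), every agent has error probability at most $\delta$ after

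$$O\Big(\Big(\frac1{Kd_0}+d_0^{-2/3}\Big)\log\frac2\delta\Big)$$

rounds, whatever the degree or the diameter. For comparison, the error $Q(1)$ is reached after about $2/(Kd_0)$ rounds by a fusion center, and after about $2/d_0$ rounds under replacement.

## VI. Worked Examples

The following calculations show in which respects the results cannot be improved.

**The constants are exact.** Let $\Gamma=I$ and $A=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^T/K$. Under randomized collaborations, $\mathbb E\|Me_j\|^2=1-b_1$ and $\mathbb E\langle Me_j,Me_\ell\rangle=b_2$ for $j\ne\ell$, where

$$b_1=2\alpha\bar\alpha\epsilon\Big(1-\frac1K\Big),\qquad b_2=\frac{1-(1-\bar\alpha\epsilon)^2}K.$$

Therefore $u_n\triangleq\mathbb E\|w_n\|^2$ satisfies

$$u_0=1,\qquad u_{n+1}=(1-b_1)u_n+b_2(1-u_n).$$

In particular,

$$V_i^*\ge\sum_{n<i}(1-2\alpha\bar\alpha\epsilon)^n,\qquad(G_i^A)^*\le\frac1{2\epsilon-\epsilon^2}+\frac iK.$$

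Let $K\to\infty$, then $i\to\infty$, then $\epsilon\to0$. The ratio of these bounds tends to $1/(\alpha\bar\alpha)$, so (8) is sharp for every $\alpha$.

For fixed $K$, the ratio $V_i^*/(G_i^P)^*$ tends to $Kb_2/(b_1+b_2)$ as $i\to\infty$. This tends to $(\alpha+\bar\alpha/K)^{-1}=R$ as $\epsilon\to0$. So Theorem 1(a) is sharp on doubly stochastic networks for every $K$ and $\alpha$. Under replacement $u_n=1$, and the ratio tends to $K$.

**Central agents need more contacts.** Let $A$ be the lazy simple random walk on a star with hub $1$ and $\kappa$ leaves. Then $\pi_1=1/2$ and $\pi_{\max}/\pi_{\min}=\kappa$. Consider any i.i.d. contacts with mean $\alpha I+\bar\alpha A$, $0\le\alpha<1$, under which the hub hears at most $r$ leaves per round.

The hub's total weight on leaves has mean $\bar\alpha/2$. By the Cauchy–Schwarz and Jensen inequalities, some leaf $j$ satisfies $\mathbb EM(j,1)^2\ge\bar\alpha^2/(4r\kappa)$. Let only this leaf be informative, with $\sigma_j^2=1$. Then

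$$\mathbb Ew_{n+1}(j)^2\ge\mathbb EM(j,1)^2\,p_n(1)^2.$$

Since $p_n(1)\to1/2$ and $(G_i^A)^*/i\to1/(4\kappa^2)$,

$$\liminf_{i\to\infty}\frac{V_i^*}{(G_i^A)^*}\ge\frac{\bar\alpha^2\kappa}{4r}.$$

Thus the linear dependence on centrality in Corollaries 1 and 2 is necessary. With one neighbor, the star keeps the asymptotic rate of [1] but loses a factor of order $K$ in variance.

**An agent cannot be compared only with itself.** Let $A=\mathbf 1\mathbf 1^T/K$, with a single informative agent $j$ and $\sigma_j^2=1$. For $k\ne j$, randomized collaborations give $V_2(k)=\bar\alpha^2/K$, whereas $G_2^A(k)=1/K^2$. Hence the bound for one agent must involve other agents, as it does in both parts of Theorem 1.

**The exponent in (13) has the right order.** In the setting of Theorem 3, let $A=I/2+\mathbf 1\mathbf 1^T/(2K)$ and $d_0\le1$. Put $E_0=\min\{\sqrt{d_0},Kd_0/4\}$. From $(G_i^A)^*\le2d_0(4/3+i/K)$ we get $T_0\le4/E_0$.

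We always have $W_i\ge2d_0i/K$. For $n\le i$, we also have $W_i\ge2d_0n$ with probability at least $2^{-n}$, since the agent may repeatedly select itself. Therefore

$$\mathbb P(y_{k,i}\le0)\ge\max\Big\{Q\big(\sqrt{iKd_0/2}\big),\ 2^{-n}Q\big(i\sqrt{d_0/(2n)}\big)\Big\}.$$

Taking $n=\lceil i\sqrt{d_0}\rceil$ and using $\log2+1/4<1$ gives

$$\limsup_{i\to\infty}-\frac1i\log\mathbb P(y_{k,i}\le0)\le E_0\le\frac4{T_0}.$$

The standard algorithm has exponent $Kd_0/4$, which can be much larger than $E_0$. So rare contact sequences must be excluded in a comparison such as (14).

## VII. Discussion

On doubly stochastic networks, one random neighbor and a weight of one half retain the noise reduction of full communication up to a factor of four, at every time. Replacement has the same asymptotic rate but provides no such reduction. On other networks, a constant factor is recovered by assigning contacts in proportion to centrality.

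The variance constants for doubly stochastic networks are exact, while those in the learning-time and error bounds have not been optimized. For unequally informative agents, our comparison uses (9) because error probabilities alone cannot be compared. An uninformed agent with weight $\epsilon$ on a well-informed one decides correctly after one standard exchange, but waits about $1/\epsilon$ rounds for its first random contact. Correlated choices, as in broadcast protocols, add cross terms to (5), and their finite-time price remains open.
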